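# Short Proofs of Generalization and Hardness in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiple instance regression (MIR), each bag of feature-vectors carries the label of one unidentified member. Chauhan et al. [2024] showed that a regressor which fits i.i.d. bags also fits the underlying instances. We give a short proof of a stronger bound. Two random thresholds and Jensen's inequality show that, for labels in $[0,1]$ and bags of size $k$, instance-level mean-squared error $\varepsilon$ forces expected bag-loss at least $2(\varepsilon/2)^k$. Neither the exponent nor the constant can be improved. A standard symmetrization then transfers this inequality to the sample. We also correct two constants-related slips in the earlier statement. Chauhan et al. further proved that it is NP-hard to find a linear regressor with bag-loss below about $0.0087$, even when a perfect one exists. We replace their PCP-based argument by an elementary reduction from Exact Cover, which raises this constant to the optimal value $1$.

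## 1 INTRODUCTION

Supervised regression pairs every training instance with its label. In *multiple instance regression* (MIR), due to Ray and Page [2001], this pairing is hidden. Instances arrive in *bags*, and each bag reveals the label of one *primary* instance without saying which. A regressor is scored on a bag by the squared distance from the bag-label to the nearest of its predictions. Since a wrong regressor may match the label at the wrong instance, it is unclear whether a small bag-loss says anything about instance-level error.

The main theorem of Chauhan et al. [2024] is that it does, when the bags consist of i.i.d. instances. We give a simpler proof, which also improves their exponent $1/(2k+1)$ to $1/k$.

**Theorem 1.1** (generalization, informal). *Let labels and predictions lie in $[0,1]$, and let $\mathcal F$ have pseudo-dimension $d$. With probability $1-\delta$ over $m$ i.i.d. bags of size $k$, every regressor in $\mathcal F$ with empirical bag-loss $\varepsilon_{\rm MIR}$ has instance-level mean-squared error at most*

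$$2\left(\varepsilon_{\rm MIR}+O\left(\frac{d\log(5km)+\log(1/\delta)}{m}\right)\right)^{1/k}.$$

This implies Theorem 1.1 of Chauhan et al. Its formal version, their Theorem 3.1, is false as printed at extreme parameter values: a logarithm has to be truncated, and a factor exponential in $k$ is missing when both the range and the error are near $1$. Section 3.4 gives counterexamples and derives the repaired theorem, with a factor within $4$ of the best possible.

Their second theorem also has a short proof.

**Theorem 1.2** (hardness, informal). *Suppose that some linear regressor perfectly fits a collection of disjoint bags of size at most $2$, with labels in $[-1,1]$. For every constant $\varepsilon>0$, finding a linear regressor with bag-loss at most $1-\varepsilon$ is NP-hard.*

### 1.1 PREVIOUS RELATED WORK

The closest work is that of Chauhan et al. [2024], and we know of no other proof of either of their theorems. For generalization, they apply uniform convergence to the pooled instances. By averaging and bucketing they find a large subset on which all predictions are far from all labels. They then analyze a random partition into bags through a recoloring process, take a union bound over a cover, and convert absolute loss to squared loss. We keep their idea of looking at bags that fall entirely within such a separated subset. Gupta and Saket [2025] later studied efficient algorithms for MIR on random bags.

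Our transfer from expectation to sample is not new. Multiplicative deviation bounds of this type appear in Haussler [1992], and the argument we use is the offset, or shifted, symmetrization of Liang et al. [2015] and Zhivotovskiy and Hanneke [2016]. Sabato and Tishby [2012] used instance-level covers to cover bag-level classes.

Ray and Page [2001] proved that exact linear MIR is NP-hard. Chauhan et al. obtained a constant gap from Smooth Label Cover, a dictatorship test, the Berry–Esseen theorem and folding. Our reduction encodes a Boolean variable as a choice between two linear equations. This familiar device is used for mixed and switching regression by Yi et al. [2014] and Lauer [2015].

### 1.2 OVERVIEW OF PROOF TECHNIQUES

**Generalization.** We choose the separated subset at random. By the classical layer-cake identity, $(a-b)^2$ is the probability that two independent uniform thresholds both fall between $a,b\in[0,1]$. Suppose that every instance of a bag has its label below both thresholds and its prediction above both. Then the thresholds separate the bag-label from *all* the predictions. For fixed thresholds, the probability of this event is a $k$-th power, so Jensen's inequality applies. The argument handles squared loss directly and needs no bucketing, random partition or instance-level uniform convergence.

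**Hardness.** Scaling up a bag with label $0$ turns it into a nearly exact homogeneous constraint. A few such constraints encode Exact Cover, and they force one coefficient of the regressor to be nearly $0$ when no cover exists. All the other bags ask for that coefficient to be $1$.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND PROBLEM DEFINITION

An MIR instance $\mathcal I$ consists of finite bags $B_1,\dots,B_m\subseteq\mathcal X$ and real labels $\sigma_1,\dots,\sigma_m$. The bag-loss of $h:\mathcal X\to\mathbb R$ is

$$\mathsf{val}_2(\mathcal I,h)=\frac1m\sum_{j=1}^m\ \min_{\mathbf x\in B_j}|h(\mathbf x)-\sigma_j|^2 .$$

*Injective* MIR allows each feature-vector to be selected by at most one bag. This restriction has no effect on disjoint bags.

Fix a distribution $\mathcal D$ on $\mathcal X$ and a labeling $f^*:\mathcal X\to[0,R]$, where $R\ge1$. A *random bag* consists of independent $\mathbf x_1,\dots,\mathbf x_k\sim\mathcal D$ and has label $f^*(\mathbf x_1)$. An instance of IID-MIR$[f^*,k,m]$ consists of $m$ independent random bags. We write

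$$\mathsf{err}(h)=\mathbb E\,|h(\mathbf x_1)-f^*(\mathbf x_1)|^2,\qquad L(h)=\mathbb E\min_{i\in[k]}|h(\mathbf x_i)-f^*(\mathbf x_1)|^2$$

for the instance-level error and the expected bag-loss. Logarithms are natural, and we make the usual measurability assumptions.

### 2.2 USEFUL CONCEPTS AND TOOLS

The *pseudo-dimension* of a class $\mathcal F$ is the VC dimension of the sets $\{(\mathbf x,t):h(\mathbf x)\ge t\}$, $h\in\mathcal F$. We use two external results, one for each theorem. The first is also used by Chauhan et al.

**Covering bound** [Anthony and Bartlett, 2009, Theorem 12.2]. Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, and let $n\ge d\ge1$ and $\xi\in(0,1]$. For any $n$ points there is a subset $\mathcal C\subseteq\mathcal F$ of size at most $(en/(\xi d))^d$ such that each $h\in\mathcal F$ is within $\xi$ of some member of $\mathcal C$ at all $n$ points.

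**Exact Cover** [Karp, 1972]. Given distinct $\mathbf a_1,\dots,\mathbf a_q\in\{0,1\}^n$, it is NP-hard to decide whether some $\mathbf z\in\{0,1\}^n$ satisfies $\langle\mathbf a_r,\mathbf z\rangle=1$ for all $r\in[q]$.

## 3 GENERALIZATION ERROR BOUND

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,R]$ of pseudo-dimension at most $d$, where $d\ge1$. The labeling $f^*$ need not belong to $\mathcal F$.

**Theorem 3.1.** *Let $k,m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an instance $\mathcal I$ of* IID-MIR$[f^*,k,m]$*, every $h\in\mathcal F$ satisfies*

$$\left(\frac{\mathsf{err}(h)}{2R^2}\right)^k\le\frac{\mathsf{val}_2(\mathcal I,h)}{R^2}+\eta,\qquad\text{where }\ \eta=\frac{5\big(d\log(5km)+\log(1/\delta)\big)}{m}.$$

In the format of Chauhan et al., this gives the following.

**Corollary 3.2.** *Let $\varepsilon\in(0,R^2]$ and $m\ge2$, and suppose that*

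$$\frac m{\log m}\ge d\left(\frac{9R^4}{\varepsilon^2}\right)^{2k}\left(\log\frac1\delta+1\right).\tag{1}$$

*With probability at least $1-\delta$, every $h\in\mathcal F$ with $\mathsf{err}(h)\ge\varepsilon$ satisfies*

$$\mathsf{val}_2(\mathcal I,h)\ge\frac{R^2}{2}\left(\frac{\varepsilon}{2R^2}\right)^k.\tag{2}$$

Theorem 3.1 is unchanged when all labels and predictions are divided by $R$. We therefore take $R=1$ in Sections 3.1 and 3.2.

### 3.1 TWO RANDOM THRESHOLDS

**Lemma 3.3.** *Every $h:\mathcal X\to[0,1]$ satisfies $L(h)\ge2\,(\mathsf{err}(h)/2)^k$.*

*Proof.* Draw $S,T$ uniformly from $[0,1]$, independently of each other and of a random bag. Call $\mathbf x$ *high* if $f^*(\mathbf x)<S,T<h(\mathbf x)$, and *low* if $h(\mathbf x)<S,T<f^*(\mathbf x)$. Let $p=p(S,T)$ and $q=q(S,T)$ be the $\mathcal D$-measures of the high and the low points. Both thresholds fall between given numbers $a,b\in[0,1]$ with probability $(a-b)^2$, so $\mathbb E[p+q]=\mathsf{err}(h)$.

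Let $A$ be the event that the $k$ instances of the bag are all high or all low. On $A$, both thresholds lie between the label $f^*(\mathbf x_1)$ and every prediction $h(\mathbf x_i)$, including the nearest one. Hence $\Pr[A\mid\mathbf x_1,\dots,\mathbf x_k]\le\min_i|h(\mathbf x_i)-f^*(\mathbf x_1)|^2$. Taking expectations and using the convexity of $t\mapsto t^k$,

$$L(h)\ \ge\ \Pr[A]\ =\ \mathbb E[p^k+q^k]\ \ge\ 2\left(\frac{\mathbb E[p+q]}2\right)^k=2\left(\frac{\mathsf{err}(h)}2\right)^k.\qquad\square$$

### 3.2 FROM EXPECTATION TO SAMPLE

The remaining step is standard, and we prove it for completeness.

**Lemma 3.4.** *With probability at least $1-\delta$, every $h\in\mathcal F$ satisfies $L(h)\le2\,\mathsf{val}_2(\mathcal I,h)+2\eta$.*

*Proof.* We may assume $m\ge d$, since otherwise $\eta>1$. Let $\mathcal I'$ be an independent copy of $\mathcal I$. Let $a_j(h),b_j(h)\in[0,1]$ be the losses of $h$ on the $j$-th bags of $\mathcal I$ and $\mathcal I'$, and put

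$$Z(h)=\frac15\sum_{j=1}^m\big(b_j(h)-2a_j(h)\big).$$

Exchanging the two $j$-th bags with probability $1/2$, independently for each $j$, preserves the law of $(\mathcal I,\mathcal I')$. Fix the $2m$ labeled bags and average over these exchanges only. Since $e^t\le1+t+t^2$ for $|t|\le1$, all $a,b\in[0,1]$ satisfy

$$\frac{e^{(b-2a)/5}+e^{(a-2b)/5}}2\le1-\frac{a+b}{10}+\frac{5a^2+5b^2-8ab}{50}\le1 .$$

So $e^{Z(h)}$ has average at most $1$ for each fixed $h$.

Take a cover $\mathcal C$ with $\xi=1/m$ on the $2km$ fixed points. Replacing $h$ by its representative in $\mathcal C$ changes each loss by at most $2/m$, and so changes $Z(h)$ by at most $6/5$. Summing over $\mathcal C$ and then averaging over the bags gives

$$\mathbb E\,e^{\sup_hZ(h)}\le e^{6/5}(2ekm^2)^d\le(5km)^{2d}.$$

Let $W=\sup_h\mathbb E[Z(h)\mid\mathcal I]=\frac m5\sup_h\big(L(h)-2\,\mathsf{val}_2(\mathcal I,h)\big)$. By Jensen's inequality, $\mathbb E\,e^W\le(5km)^{2d}$. By Markov's inequality, with probability at least $1-\delta$ we have $W\le2d\log(5km)+\log(1/\delta)\le2m\eta/5$. $\square$

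### 3.3 COMPLETING THE PROOF

*Proof of Theorem 3.1.* By the two lemmas, with probability at least $1-\delta$ every $h\in\mathcal F$ satisfies

$$2(\mathsf{err}(h)/2)^k\le L(h)\le2\,\mathsf{val}_2(\mathcal I,h)+2\eta.\qquad\square$$

*Proof of Corollary 3.2.* For $m\ge2$ we have $1\le\log(5km)\le4k\log m$, and so

$$\eta\le20kd\left(\log\frac1\delta+1\right)\frac{\log m}m.\tag{3}$$

With $u=\varepsilon/R^2\le1$, condition (1) gives $\eta\le20k\,u^{4k}/81^k\le\frac12(u/2)^k$. Theorem 3.1 now yields (2). $\square$

### 3.4 TIGHTNESS AND THE EARLIER STATEMENTS

**Tightness.** Let $R=1$ and $\mathcal X=\{0,1\}$.

* *Example 1.* Take $f^*=0$, $h(x)=x$ and $\Pr[x=1]=\varepsilon$. Then $\mathsf{err}(h)=\varepsilon$ and $L(h)=\varepsilon^k$, so the exponent in Lemma 3.3 is optimal.
* *Example 2.* Take $f^*(x)=x$, $h(x)=1-x$ and $\mathcal D$ uniform. A bag has loss $1$ if all its instances are equal, and loss $0$ otherwise. Then $\mathsf{err}(h)=1$ and $L(h)=2^{1-k}$, so Lemma 3.3 holds with equality.

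**Their informal statement.** Write $\alpha=\mathsf{val}_2(\mathcal I,h)$. Theorem 1.1 of Chauhan et al. asserts, for $R=O(1)$, that $\mathsf{err}(h)=O(\alpha^{1/(2k+1)})$ once $m/\log m$ exceeds a constant times

$$d\,\alpha^{-2k/(2k+1)}\big(\log(1/\delta)+\log(1/\alpha)\big).$$

The constant $1$ suffices. For $\alpha\le1/e$, inequality (3) gives $\eta\le20k\,\alpha^{2k/(2k+1)}$, and Theorem 3.1 gives

$$\mathsf{err}(h)\le2R^2(21k)^{1/k}\alpha^{2/(2k+1)}\le42R^2\alpha^{1/(2k+1)}.$$

For $\alpha>1/e$, the final bound follows from $\mathsf{err}(h)\le R^2$.

**Their formal statement.** Their Theorem 3.1 assumes (1) with an unspecified constant $K_0$ in place of $9$, and with $\log(Rk/\varepsilon)$ in place of the summand $1$. It concludes that $\mathsf{err}(h)\ge\varepsilon$ implies

$$\mathsf{val}_2(\mathcal I,h)\ge\tau:=\frac{\varepsilon^{2k+1}}{16R^{8k+1}}.$$

Two repairs are needed.

First, $\log(Rk/\varepsilon)$ can be negative, and we read it as $\max\{1,\log(Rk/\varepsilon)\}$. Without truncation, the values $k=1$, $R=16$, $\varepsilon=128$, $\delta=1/8$ would permit $m=2$. Yet for $f^*=0$ and uniform $x\in\{0,1\}$, the regressor $h(x)=16x$ has error $128$ and has zero bag-loss with probability $1/4>\delta$. With the truncation and $K_0=9$, their hypothesis implies (1).

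Second, the conclusion fails for $R=\varepsilon=1$ and $k\ge6$. In Example 2 the bag-loss tends to $2^{1-k}<1/16=\tau$ as $m\to\infty$. (The bound in their Section 3.2 contains a factor $20^{-k}$ that is absent from their final statement.) Thus a conclusion $\mathsf{val}_2(\mathcal I,h)\ge c_k\tau$ can hold for all $R$ and $\varepsilon$ only if $c_k\le2^{5-k}$.

Our lower bound (2) equals

$$\frac{8R^3}{\varepsilon}\left(\frac{R^6}{2\varepsilon}\right)^k\tau .$$

Since $\varepsilon\le R^2$ and $R\ge1$, this is always at least $2^{3-k}\tau$, which is within a factor $4$ of that limit. It is at least the printed value $\tau$ whenever $k\le3$ or $\varepsilon\le R^6/2$. In particular, the printed conclusion holds for every $\varepsilon$ when $R\ge2^{1/4}$, and for every $R\ge1$ when $\varepsilon\le1/2$.

## 4 HARDNESS OF LINEAR MIR

A *linear regressor* is a function $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+b$.

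**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. For MIR instances $\mathcal I$ with pairwise disjoint bags of size at most $2$ and labels in $[-1,1]$, it is NP-hard to distinguish the following cases.*

* (YES) *Some linear regressor $f$ has $\mathsf{val}_2(\mathcal I,f)=0$.*
* (NO) *Every linear regressor $f$ has $\mathsf{val}_2(\mathcal I,f)>1-\varepsilon$.*

*Hence finding a linear regressor of loss at most $1-\varepsilon$ on YES instances is NP-hard, also for injective MIR.*

This is Theorem 4.1 of Chauhan et al. with their constant $\frac2{100}(1-1/\sqrt\pi)$ replaced by $1$. No larger constant is possible, because the zero regressor has loss at most $1$.

### 4.1 REDUCTION FROM EXACT COVER

Let $\mathbf a_1,\dots,\mathbf a_q\in\{0,1\}^n$ be an instance of Exact Cover. We work in $\mathbb R^{n+1}$ with standard basis $\mathbf e_0,\dots,\mathbf e_n$, giving each $\mathbf a_r$ a zeroth coordinate equal to $0$. Fix $0<\gamma<\varepsilon/5$ with $1/\gamma$ an integer, and set

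$$N=(n+q)/\gamma,\qquad m=2N+n+q,\qquad M=2m(n+1)/\gamma,\qquad t_j=1-\gamma j/N .$$

The instance $\mathcal I$ has the following $m$ bags.

1. For $j\in[N]$: the bag $\{t_j\mathbf e_0\}$ with label $t_j$, and the bag $\{-t_j\mathbf e_0\}$ with label $-t_j$.
2. For $i\in[n]$: the bag $\{M\mathbf e_i,\ M(\mathbf e_i-\mathbf e_0)\}$ with label $0$.
3. For $r\in[q]$: the bag $\{M(\mathbf e_0-\mathbf a_r)\}$ with label $0$.

The construction takes polynomial time. The vectors within each type are distinct, and the zeroth coordinate tells the types apart, so the bags are disjoint.

### 4.2 COMPLETENESS AND SOUNDNESS

**Lemma 4.2** (Completeness). *If an exact cover $\mathbf z$ exists, then $f(\mathbf x)=x_0+\sum_{i=1}^nz_ix_i$ has zero bag-loss.*

*Proof.* Bags of type 1 are fitted exactly. On a bag of type 2 the predictions are $Mz_i$ and $M(z_i-1)$, one of which is $0$. On a bag of type 3 the prediction is $M(1-\langle\mathbf a_r,\mathbf z\rangle)=0$. $\square$

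**Lemma 4.3** (Soundness). *If no exact cover exists, then every $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+b$ has $\mathsf{val}_2(\mathcal I,f)>1-\varepsilon$.*

*Proof.* We may assume $\mathsf{val}_2(\mathcal I,f)\le1$, so the losses of all bags sum to at most $m\le m^2$. The $j$-th pair of type 1 contributes

$$2t_j^2(1-w_0)^2+2b^2\tag{4}$$

to this sum, so $|b|\le m$. Every bag with label $0$ contains a point with $|f(\mathbf x)|\le m$, and therefore with $|\langle\mathbf w,\mathbf x\rangle|\le2m$. Dividing by $M$, we obtain $\mathbf z\in\{0,1\}^n$ such that

$$|w_i-z_iw_0|\le\frac\gamma{n+1}\quad(i\in[n]),\qquad\Big|w_0-\sum_{i=1}^na_{ri}w_i\Big|\le\frac\gamma{n+1}\quad(r\in[q]).$$

By the triangle inequality, $|w_0|\cdot|1-\langle\mathbf a_r,\mathbf z\rangle|\le\gamma$ for all $r$. Since $\mathbf z$ is not an exact cover, the integer $1-\langle\mathbf a_r,\mathbf z\rangle$ is nonzero for some $r$. Hence $|w_0|\le\gamma$. Summing (4), and using $t_j\ge1-\gamma$ and $2N/m\ge1-\gamma$,

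$$\mathsf{val}_2(\mathcal I,f)\ge\frac{2N}m(1-\gamma)^4\ge(1-\gamma)^5>1-\varepsilon.\qquad\square$$

The two lemmas prove Theorem 4.1. Rescaling all feature-vectors by a common factor places them in the unit ball without changing the attainable losses.

## 5 CONCLUSION

Bag-to-instance generalization in MIR follows from one sharp inequality, proved with two random thresholds, together with routine uniform convergence. The inapproximability of linear MIR needs no PCP machinery and holds with the optimal constant.

The reduction of Chauhan et al. has one further property that their theorem does not assert: its perfect regressor stays in $[-1,1]$ on non-primary instances as well. Ours does not, and we leave open the optimal hardness constant under that additional promise.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 2009.

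K. Chauhan, R. Saket, L. Applebaum, A. Badanidiyuru, C. Giri, and A. Raghuveer. Generalization and learnability in multiple instance regression. In *Proc. UAI*, PMLR 244, 2024.

A. Gupta and R. Saket. Learning algorithms for multiple instance regression. In *Proc. UAI*, PMLR 286:1600–1615, 2025.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150, 1992.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

F. Lauer. On the complexity of switching linear regression. arXiv:1510.06920, 2015.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Proc. COLT*, 2015. arXiv:1502.06134.

S. Ray and D. Page. Multiple instance regression. In *Proc. ICML*, pages 425–432, 2001.

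S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039, 2012.

X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. In *Proc. ICML*, 2014. arXiv:1310.3745.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.
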